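\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tower}{\textsf{SymmetricPoissonTower}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}_*}
\newcommand{\err}{\operatorname{err}}

\title{Telescoping the Harmonic Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turnstile stream builds a vector $\x\in\{-M,\ldots,M\}^n$ by additive updates, and its \emph{$f$-moment} is $f(\x)=\sum_v f(\x_v)$. Wang proved that one sketch of $O(\epsilon^{-2}\log^2(nM/\epsilon))$ bits gives a $(1\pm\epsilon)$-approximation of the $f$-moment for each $f$ in the cone generated by $z^2$ and the harmonics $1-\cos(\gamma z)$, provided that the positive values of $f$ are not too small. The theorem also covers differences of such functions that do not nearly cancel.

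\medskip

We give a short, self-contained proof. Our estimator is the AMS estimator with $f$ in place of the square, plus one correction per subsampling level that measures how far $f$ is from obeying the parallelogram law. The corrections telescope in expectation, and their errors are bounded by a geometric series. The proof also shows that the condition on the small values of $f$ is unnecessary.
\end{abstract}

\section{Introduction}

A turnstile stream starts from $\x=0\in\Z^n$, and each update $(v,\Delta)$ adds the integer $\Delta$ to the entry $\x_v$. We assume that the final entries have magnitude at most $M$. Given a symmetric function $f\colon\Z\to\R$ with $f(0)=0$, we want to estimate
\[
f(\x):=\sum_{v\in[n]}f(\x_v).
\]
A number $V$ is a \emph{$(1\pm\epsilon)$-approximation} if $|V-f(\x)|\le\epsilon f(\x)$. A sketch is \emph{universal} for a class of functions if $f$ may be chosen from the class after the stream has ended, independently of the sketch's randomness. As in \cite{Wang}, hash functions come from a random oracle, and space means the size of the stored sketch.

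\paragraph{Sampling.} The first universal sketches recover some entries of $\x$, either uniform samples \cite{BC} or heavy hitters of subsampled streams \cite{BO,BCWY}, and evaluate $f$ on them. They leave out certain nearly periodic functions whose moments can nevertheless be sketched \cite{BCWY}.

\paragraph{Harmonic decomposition.} Wang \cite{Wang} introduced the \Tower, which recovers no entries. It stores random linear combinations of the entries, with coefficients of varying sparsity. From these it estimates the moment of each harmonic $f_\gamma(z)=1-\cos(\gamma z)$, and then integrates the estimates over $\gamma$. Most of the analysis goes into two obstacles.
\begin{description}
\item[Obstacle 1: Level selection] The informative sparsity level depends on the unknown number $f_\gamma(\x)$, and a wrong choice for some $\gamma$ can spoil the integral. Wang forms a weighted sum over an infinite tower of levels to estimate $f_\gamma(\x)^{1/3}$, and multiplies three copies. Its mean and variance are found by comparing sums with Gamma integrals.
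\item[Obstacle 2: Additive bias] The tower must then be truncated. The resulting additive error is not integrable near $\gamma=0$, so small $\gamma$ are handled by a second estimator. The remaining error is absorbed by assuming that the positive values of $f$ are not too small.
\end{description}

\paragraph{Our Contribution: A Telescoping Estimator.} We give a finite estimator that meets neither obstacle. It has small relative error for each $\gamma$, however small $f_\gamma(\x)$ is. It is also linear in $f$, so the bound extends at once to combinations of harmonics. The analysis needs only the characteristic function of the Poisson law, two trigonometric identities and a geometric series.

\subsection{Insight: How Much Do Collisions Cost?}\label{sec:insight}

This subsection is motivation and is not used in the proofs. Let $X_t$ be a sum in which each entry of $\x$ appears a $\mathrm{Poisson}(t)$ number of times, each time with a random sign, and let $F(t)=\E f(X_t)$. For tiny $t$, two entries almost never collide, so $F(t)/t\approx f(\x)$. But $X_t$ is then almost always zero, and we cannot afford to measure $F(t)$ directly.

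We can instead measure $F(1)$, and then the \emph{change} in $F(t)/t$ each time $t$ is halved. Define the \emph{parallelogram defect}
\begin{equation}\label{eq:defect}
D_f(a,b)=f(a)+f(b)-\tfrac12 f(a+b)-\tfrac12 f(a-b).
\end{equation}
If $Y_t$ is an independent copy of $X_t$, then both $X_t+Y_t$ and $X_t-Y_t$ are distributed as $X_{2t}$. Hence $\E D_f(X_t,Y_t)=2F(t)-F(2t)$, and
\[
2^KF(2^{-K})=\E f(X_1)+\sum_{k=1}^K2^{k-1}\,\E D_f(X_{2^{-k}},Y_{2^{-k}}).
\]
Our estimator replaces the expectations on the right by sample averages. For $f(z)=z^2$ the defects vanish, and what remains is the estimator of Alon, Matias and Szegedy \cite{AMS}.

\paragraph{The key insight.} For a harmonic, the defect is a \emph{product}. Since $\cos(\alpha+\beta)+\cos(\alpha-\beta)=2\cos\alpha\cos\beta$,
\begin{equation}\label{eq:product}
D_{f_\gamma}(a,b)=f_\gamma(a)\,f_\gamma(b).
\end{equation}
Dense levels contribute little error because their weights $2^{k-1}$ are small. Sparse levels contribute little because both factors are small on average. So we can add up all the levels without knowing which one matters.

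\subsection{Organization}
Section~\ref{sec:technical} analyzes one cell and states the main theorem. Section~\ref{sec:sketch} defines the sketch and treats a single harmonic. Section~\ref{sec:combined} passes to combinations, and Section~\ref{sec:main} finishes the proof. We space the levels by powers of two. Appendix~\ref{app:original} shows that the proof also covers the finer spacing used in \cite{Wang}.

\section{Technical Introduction \& Related Work}\label{sec:technical}

\subsection{Harmonic Moments of a Cell}

\begin{definition}[cell \cite{Wang}]
A \emph{cell of rate $t$} is a counter $X=\sum_{v\in[n]}Z_v\x_v$, where the $Z_v$ are independent and each is the difference of two independent $\mathrm{Poisson}(t/2)$ variables. The update $(v,\Delta)$ adds $Z_v\Delta$ to $X$.
\end{definition}

Part (a) below is the observation behind \cite{Wang}. Part (c) is what lets us treat arbitrarily small moments without using rates above $1$.

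\begin{lemma}\label{lem:cell}
Let $X$ be a cell of rate $t\le1$. For $\gamma>0$, put $\lambda=f_\gamma(\x)$ and $W=f_\gamma(X)$. Then
\[
\textup{(a)}\ \ \E W=1-e^{-t\lambda},\qquad
\textup{(b)}\ \ \E W^2\le2\,\E W,\qquad
\textup{(c)}\ \ \E W^2\le5\lambda^2.
\]
\end{lemma}
\begin{proof}
(a) We have $\E e^{i\theta Z_v}=e^{\frac t2(e^{i\theta}-1)}e^{\frac t2(e^{-i\theta}-1)}=e^{-t(1-\cos\theta)}$. Set $\theta=\gamma\x_v$ and multiply over $v$ to get $\E e^{i\gamma X}=e^{-t\lambda}$. Now take real parts.

(b) This holds because $0\le W\le2$.

(c) Let $\mu=f_{2\gamma}(\x)$. The double-angle formula gives $f_\gamma^2=2f_\gamma-\frac12f_{2\gamma}$. Summing this over the entries of $\x$ shows that $0\le2\lambda-\mu/2\le\lambda^2$, and in particular $\mu\le4\lambda$. Now apply the same formula to $X$, and use (a) and $u-u^2/2\le1-e^{-u}\le u$ for $u\ge0$:
\[
\E W^2=2(1-e^{-t\lambda})-\tfrac12(1-e^{-t\mu})\le t(2\lambda-\mu/2)+t^2\mu^2/4\le5\lambda^2.\qedhere
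\]
\end{proof}

\subsection{Formal Statement of Results}

Let $\F$ be the class of finite-valued functions on $\Z$ of the form
\[
f(z)=cz^2+\int_0^\infty f_\gamma(z)\,\nu(d\gamma),\qquad c\ge0,\quad\nu\text{ a positive measure}.
\]

\begin{theorem}[universal harmonic sketch]\label{thm:main}
Let $\epsilon\in(0,\frac12]$, $\kappa\in(0,1]$ and $\delta=\kappa\epsilon$. There is a linear sketch of $O(\delta^{-2}\log(n/\delta)\log(nM/\delta))$ bits, depending only on $n$, $M$ and $\delta$, with the following guarantees for every $\x\in\{-M,\ldots,M\}^n$.
\begin{description}
\item[Combination] For each $f\in\F$, it yields a $(1\pm\epsilon)$-approximation of $f(\x)$ with probability at least $2/3$.
\item[Signed combination] For each $f,g\in\F$ with $f-g\ge\kappa(f+g)$ on $\{1,\ldots,M\}$, it yields a $(1\pm\epsilon)$-approximation of $f(\x)-g(\x)$ with probability at least $2/3$.
\end{description}
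\end{theorem}

\begin{remark}
For constant $\kappa$ the space is $O(\epsilon^{-2}\log^2(nM/\epsilon))$, so this contains \cite[Theorem~1]{Wang}. That theorem has an extra hypothesis. Write $C_f=\int_0^\infty\min(\gamma^2,1)\,\nu(d\gamma)$, and let $\xi(f,M)$ be the least positive value of $f$ on $\{1,\ldots,M\}$. It requires $C_f/\xi(f,M)$, or $(C_f+C_g)/\xi(f-g,M)$ in the signed case, to be polynomial in $nM/\epsilon$. Theorem~\ref{thm:main} needs no such bound. The overhead for small $\kappa$ corresponds to \cite[Remark~3]{Wang}.
\end{remark}

\subsection{Related Work}

The cells, the class $\F$ and the plan of estimating each harmonic are due to Wang \cite{Wang}. Integrating correlated estimates of basis moments against a positive measure goes back to Cohen \cite{Cohen}. Both authors carry a variance bound through the integral, whereas we carry a bound on the mean absolute error.

Kane, Nelson and Woodruff \cite{KNW} and Ganguly and Kar \cite{GK} estimate $L_p$-moments from averages of cosines of counters. The L\'evy-Tower of Pettie and Wang \cite{PW} does so for general L\'evy--Khintchine exponents, with dyadic levels like ours. It selects one level and takes a logarithm. Its analysis is short, but the sketch is built for a given $f$, so it does not give universality.

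Telescoping over levels is an old idea. It underlies multilevel Monte Carlo \cite{Giles} and the recursive sketch of Braverman and Ostrovsky \cite{BO}, whose corrections are computed from recovered heavy hitters. The limit $2^K(1-e^{-\lambda/2^K})\to\lambda$ behind Lemma~\ref{lem:telescope} is Briggs's way of computing logarithms by repeated square roots. What we add is the use of \eqref{eq:defect} as the correction, together with its analysis.

\section{The Dyadic \Tower{} Sketch}\label{sec:sketch}

\begin{definition}[sketch and estimator]\label{def:sketch}
Fix an integer $m\ge1$ and let $K=\lceil\log_2(nm)\rceil$. For each level $k=0,\ldots,K$, keep $2m$ cells $X_{k,1},\ldots,X_{k,m},Y_{k,1},\ldots,Y_{k,m}$ of rate $2^{-k}$. All cells are independent. The estimate of $f(\x)$ is
\begin{equation}\label{eq:estimator}
\widehat f=\frac1m\sum_{i=1}^mf(X_{0,i})+\sum_{k=1}^K\frac{2^{k-1}}{m^2}\sum_{i,j=1}^mD_f(X_{k,i},Y_{k,j}).
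\end{equation}
\end{definition}

Computing $\widehat f$ takes $O(m^2K)$ evaluations of $f$ and requires no knowledge of $\nu$. We treat the cells as unbounded integers until Section~\ref{sec:main}. For the rest of this section fix $\gamma>0$, and write
\[
\lambda=f_\gamma(\x),\qquad p_k=1-e^{-\lambda/2^k},\qquad
A_k=\frac1m\sum_{i=1}^mf_\gamma(X_{k,i}),\qquad B_k=\frac1m\sum_{j=1}^mf_\gamma(Y_{k,j}).
\]
Note that $0\le\lambda\le2n$, and that $A_k$ and $B_k$ are nonnegative and independent. By \eqref{eq:product},
\begin{equation}\label{eq:harmonic}
\widehat{f_\gamma}=A_0+\sum_{k=1}^K2^{k-1}A_kB_k.
\end{equation}

\subsection{The Telescoping Sum}

\begin{lemma}\label{lem:telescope}
We have
\[
\textup{(a)}\ \ \Bigl|\,p_0+\sum_{k=1}^K2^{k-1}p_k^2-\lambda\Bigr|\le\frac\lambda m,\qquad\qquad
\textup{(b)}\ \ \sum_{k=1}^K2^kp_k^{3/2}\le6\lambda.
\]
\end{lemma}
\begin{proof}
(a) From $1-p_{k-1}=(1-p_k)^2$ we get $2^{k-1}p_k^2=2^kp_k-2^{k-1}p_{k-1}$. Thus $p_0+\sum_k2^{k-1}p_k^2=2^Kp_K$. Finally, $0\le\lambda-2^Kp_K\le\lambda^2/2^{K+1}\le\lambda/m$, because $\lambda\le2n$ and $2^K\ge nm$.

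(b) Use $p_k\le\min(1,\lambda/2^k)$. The terms with $2^k\le\lambda$ sum to at most $2\lambda$. The others are at most $\lambda^{3/2}2^{-k/2}$. These bounds form a geometric series with ratio $2^{-1/2}$ and first term at most $\lambda$, so they sum to at most $4\lambda$.
\end{proof}

\subsection{Error for One Harmonic}

\begin{lemma}\label{lem:average}
For every level $k$ we have $\E A_k\le p_k$ and $\E|A_k-p_k|\le2\sqrt{p_k/m}$, and likewise for $B_k$. Moreover, $\E|A_0-p_0|\le3\lambda/\sqrt m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cell}, $A_k$ is an average of $m$ independent variables, each with mean $p_k$ and variance at most $\min(2p_k,5\lambda^2)$. The mean absolute deviation is at most the standard deviation.
\end{proof}

\begin{theorem}[harmonic estimator]\label{thm:harmonic}
For every $\gamma>0$, $\;\E|\widehat{f_\gamma}-f_\gamma(\x)|\le16f_\gamma(\x)/\sqrt m$.
\end{theorem}
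\begin{proof}
Write $A_kB_k-p_k^2=A_k(B_k-p_k)+p_k(A_k-p_k)$. By independence and Lemma~\ref{lem:average},
\[
\E|A_kB_k-p_k^2|\le\E A_k\cdot\E|B_k-p_k|+p_k\,\E|A_k-p_k|\le4p_k^{3/2}/\sqrt m.
\]
Therefore
\begin{align*}
\E|\widehat{f_\gamma}-\lambda|
&\le\frac\lambda m+\E|A_0-p_0|+\sum_{k=1}^K2^{k-1}\,\E|A_kB_k-p_k^2|
&&\text{by \eqref{eq:harmonic} and Lemma~\ref{lem:telescope}(a)}\\
&\le\frac\lambda m+\frac{3\lambda}{\sqrt m}+\frac2{\sqrt m}\sum_{k=1}^K2^kp_k^{3/2}
\;\le\;\frac{16\lambda}{\sqrt m}
&&\text{by Lemmas~\ref{lem:average} and \ref{lem:telescope}(b).}\qedhere
\end{align*}
\end{proof}

\begin{remark}
It matters that we bound the absolute error and not the variance. Each sparse level can add order $\lambda^2/m^2$ to the variance, with no decay in $k$. A similar divergence is the reason that \cite[\S3]{Wang} multiplies three estimates. Here two factors suffice, because the absolute errors do decay.
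\end{remark}

\section{Analysis of Combined Estimators}\label{sec:combined}

Write $\err(f)=\E|\widehat f-f(\x)|$. For each outcome of the sketch, $\widehat f-f(\x)$ is a finite linear combination of values of $f$, with coefficients that do not depend on $f$. It therefore commutes with sums, integrals and pointwise limits of functions.

\begin{theorem}[combined estimator]\label{thm:combined}
Every $f\in\F$ satisfies $\err(f)\le16f(\x)/\sqrt m$.
\end{theorem}
\begin{proof}
If $f=\int f_\gamma\,\nu(d\gamma)$, then by the triangle inequality and Theorem~\ref{thm:harmonic},
\[
\err(f)\le\int\err(f_\gamma)\,\nu(d\gamma)\le\frac{16}{\sqrt m}\int f_\gamma(\x)\,\nu(d\gamma)=\frac{16}{\sqrt m}f(\x).
\]
The expectation and the integral may be exchanged because the expectation is a countable sum of nonnegative terms. If $f(z)=z^2$, then $f=\lim_{\gamma\to0}2\gamma^{-2}f_\gamma$ pointwise, so Fatou's lemma gives
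\[
\err(f)\le\liminf_{\gamma\to0}2\gamma^{-2}\err(f_\gamma)\le\frac{16}{\sqrt m}f(\x).
\]
A general $f\in\F$ is a nonnegative combination of these two kinds, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the sketch of Definition~\ref{def:sketch} with $m=\lceil(96/\delta)^2\rceil$. It suffices to prove the signed statement, since the other is the case $g=0$.

\emph{Accuracy.} Let $h=f-g$. Both functions are symmetric and vanish at $0$, so the hypothesis gives $f(\x)+g(\x)\le h(\x)/\kappa$. By Theorem~\ref{thm:combined},
\[
\err(h)\le\err(f)+\err(g)\le\frac{16}{\kappa\sqrt m}\,h(\x)\le\frac\epsilon6\,h(\x).
\]
By Markov's inequality, $|\widehat h-h(\x)|\le\epsilon h(\x)$ with probability at least $5/6$. (If $h(\x)=0$, then $\widehat h=0$ almost surely.)

\emph{Space.} Store every cell modulo $Q=48mnM+1$, and at query time read it as an integer in $[-24mnM,24mnM]$. A cell of rate $t$ has $\E|Z_v|\le t$, so its final value has expected magnitude at most $nMt$. The rates of all the cells sum to at most $4m$. By Markov's inequality, with probability at least $5/6$ the magnitudes sum to at most $24mnM$, and then every cell is read correctly. The sketch occupies
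\[
2m(K+1)\lceil\log_2Q\rceil=O\bigl(\delta^{-2}\log(n/\delta)\log(nM/\delta)\bigr)
\]
bits. Both events hold together with probability at least $2/3$.
\end{proof}

\section{Conclusion}

The single formula \eqref{eq:estimator} estimates every moment in $\F$, and the harmonic decomposition is needed only to bound its error. The formula itself makes sense for any symmetric $f$. It would be interesting to determine all the functions for which it concentrates, as this bears on Wang's conjecture that the \Tower{} handles every moment that can be sketched in polylogarithmic space.

\begin{thebibliography}{BCWY16}

\bibitem[AMS99]{AMS}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem[BC15]{BC}
V.~Braverman and S.~R. Chestnut.
Universal sketches for the frequency negative moments and other decreasing streaming sums.
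In \emph{APPROX/RANDOM}, 2015. arXiv:1408.5096.

\bibitem[BCWY16]{BCWY}
V.~Braverman, S.~R. Chestnut, D.~P. Woodruff, and L.~F. Yang.
Streaming space complexity of nearly all functions of one variable on frequency vectors.
In \emph{PODS}, 2016.

\bibitem[BO10]{BO}
V.~Braverman and R.~Ostrovsky.
Recursive sketching for frequency moments.
arXiv:1011.2571, 2010.

\bibitem[Coh17]{Cohen}
E.~Cohen.
HyperLogLog hyperextended: Sketches for concave sublinear frequency statistics.
In \emph{KDD}, 2017. arXiv:1607.06517.

\bibitem[Gil08]{Giles}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
\emph{Operations Research}, 56(3):607--617, 2008.

\bibitem[GK10]{GK}
S.~Ganguly and P.~Kar.
Estimating small frequency moments of data stream: a characteristic function approach.
arXiv:1005.1122, 2010.

\bibitem[KNW10]{KNW}
D.~M. Kane, J.~Nelson, and D.~P. Woodruff.
On the exact space complexity of sketching and streaming small norms.
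In \emph{SODA}, 2010.

\bibitem[PW25]{PW}
S.~Pettie and D.~Wang.
Sketching, moment estimation, and the L\'evy-Khintchine representation theorem.
In \emph{ITCS}, LIPIcs 325, 77:1--77:23, 2025. Extended version: arXiv:2410.17426.

\bibitem[Wan24]{Wang}
D.~Wang.
Harmonic decomposition in data sketches.
arXiv:2403.15366, 2024.

\end{thebibliography}

\appendix

\section{The Original Tower}\label{app:original}

The proof of Theorem~\ref{thm:main} is complete. Here we show that the theorem also holds for the particular sketch of \cite{Wang}. That sketch consists of three independent towers. A tower with parameter $r$ has one independent cell of rate $e^{-j/r}$ for each integer $j$ in a given window.

\begin{proposition}
Let $m$, $K$ and $Q$ be as in Section~\ref{sec:main}. Theorem~\ref{thm:main} holds for these three towers with $r=8m$, the window $0\le j<r(K+2)$, and cells stored modulo $Q$.
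\end{proposition}
\begin{proof}
There are $O(mK)$ cells, so the space bound is unchanged. The sum of independent cells of rates $t$ and $t'$ is a cell of rate $t+t'$. We add cells in pairs to obtain a nearly dyadic tower.

Call the numbers $e^{-j/r}$, $j\in\Z$, \emph{grid rates}. Fix a level $k\le K$ and put $s=2^{-k}$. Since $\ln(4/3)>1/4$, the interval $(s/2,2s/3]$ contains at least $2m$ grid rates. For each such $t$, let $t'$ be the largest grid rate that is at most $s-t$. Add the cell of rate $t$ in the first tower to the cell of rate $t'$ in the second. From $e^{-1/r}(s-t)<t'\le s-t$ we get
\[
(1-1/r)s\le t+t'\le s\qquad\text{and}\qquad s/4<t'<s/2.
\]
So all the cells used lie in the window, and different levels use different cells. Within a level, the map $t\mapsto t'$ is injective. Indeed, if $t_1<t_2$, then $t_2-t_1\ge(e^{1/r}-1)t_1>(e^{1/r}-1)(s-t_2)$. Hence $s-t_1>e^{1/r}(s-t_2)\ge e^{1/r}t_2'$, which forces $t_1'>t_2'$.

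We now have $2m$ independent cells at each level $k$, known modulo $Q$, with rates in $[(1-1/r)2^{-k},2^{-k}]$. Use them in \eqref{eq:estimator}. The exact rates entered our proof only through Lemma~\ref{lem:average} and, as upper bounds, in the choice of $Q$. It remains to check that lemma.

By concavity of $t\mapsto1-e^{-t\lambda}$, each term of $A_k$ has mean in $[(1-1/r)p_k,\,p_k]$. Thus $\E A_k\le p_k$. Lemma~\ref{lem:cell} still bounds the variance of each term by $\min(2p_k,5\lambda^2)$, so
\[
\E|A_k-p_k|\le\sqrt{\frac{\min(2p_k,5\lambda^2)}m}+\frac{p_k}{8m},
\]
and likewise for $B_k$. Since $p_k\le\min(\sqrt{p_k},\lambda)$, $\sqrt2+\frac18<2$ and $\sqrt5+\frac18<3$, Lemma~\ref{lem:average} holds as stated.
\end{proof}

\end{document}
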